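\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Smoothing with the Best Rectangle Window is Risk Optimal up to a Dimension-Free Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much accuracy is lost when a noisy signal on $\R^d$ is smoothed with equal weights instead of tapered ones. We show that every symmetric window with convex superlevel sets can be replaced by a rectangle whose $L^p$ risk is at most $C_p$ times as large, for all signals, all noise levels and all $1<p<\infty$. The constant does not depend on the dimension. We extend the result to all log-concave shapes and to density estimation. For the squared loss, we determine the worst-case price of every shape with finite variance up to absolute constants. We also show that, for the absolute loss, tapering can gain an unbounded factor already in the plane.
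\end{abstract}

\section{Introduction}

Local averaging is the basic tool for removing noise from time series, images and multivariate data. It requires a window, which has a size and a shape. Standard advice is to tune the size carefully and not to worry about the shape \cite{wand}. This advice goes back to Epanechnikov \cite{epan}, who compared shapes for a fixed twice differentiable target in the large sample limit. Similar comparisons are available for the worst case over smoothness classes \cite{armstrong}. They do not tell us what happens for a given rough signal at a given noise level, when the competing window is tailored to both.

Gokcesu and Gokcesu \cite{gg22} obtained a statement that holds for every signal. They observed that the tapered windows on a cycle form a polytope whose vertices are rectangles. The weighted residual of a local fit is concave in the weights, so a rectangle minimizes it. However, this residual measures the fit to the noisy data. The error in recovering the clean signal, i.e., the risk, is convex in the weights, as is the criterion in their later work \cite{gg23}. The vertex argument does not apply to it, and the parabolic window of \cite{epan} shows that rectangles are not exactly optimal. The question is whether they are optimal up to a constant.

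For the squared loss on the line, this is easy to settle, since the bias of a rectangle increases with its length up to a constant factor. In high dimension, this monotonicity fails for the level sets of a window: a convex body can have much smaller variance in some direction than a body inside it. The level sets can also change shape from one level to the next. For other losses, it is no longer enough to compare frequency responses pointwise.

The closest results for $L^p$ losses are the strong converse inequalities of approximation theory \cite{ivanov}. In particular, Ditzian and Prymak \cite{prymak} identify, up to constants, the bias of the dilates of a fixed averaging measure. There, the measure and the dimension are fixed and the constants may depend on them. We need constants that depend on neither. Dimension-free estimates for averages over convex bodies were developed for maximal functions by Bourgain \cite{bourgain} and Carbery \cite{carbery}, whose interpolation between a good $L^2$ bound and a crude $L^q$ bound we borrow.

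In this paper, we prove a dimension-free strong converse inequality for all tapered windows, and deduce that rectangles are optimal up to a constant that depends only on the loss. We draw a point from the window, hide it in Gaussian noise, and tune the noise until the posterior covariance is half of the noise covariance. The tuned covariance determines the rectangle. The Gaussian observation is the one behind stochastic localization \cite{eldan}. We control the bias with a martingale transform modeled on Ba\~nuelos and Bogdan \cite{bb}. We control the variance with the entropy method of Bobkov and Madiman \cite{bm} and the slicing theorem of Klartag and Lehec \cite{kl}.

\section{Problem Description}

Let the signal $f$ be a measurable stationary real random field on $\R^d$ with $\E|f(0)|^p<\infty$. This includes every deterministic periodic signal in $L^p$: we shift it uniformly at random, and $\E$ becomes the average over a period. No smoothness is assumed. We observe $f$ in independent Gaussian white noise $\sigma\,dW$ on $\R^d$.

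A window is a probability density $w\in L^2(\R^d)$. The smoothed signal is
\begin{align}
x_w(z)&=A_wf(z)+\sigma\int w(u-z)\,dW(u),\\
A_wf(z)&=\int w(u)f(z+u)\,du.
\end{align}
Its risk and its bias are
\begin{align}
\Risk_p(w)&=\left(\E|x_w(0)-f(0)|^p\right)^{1/p},\\
b_p(w)&=\left(\E|A_wf(0)-f(0)|^p\right)^{1/p}.
\end{align}

\begin{definition}
A window $w$ is tapered if it is even and the set $K_t=\{w>t\}$ is convex for every $t>0$. A rectangle window is the uniform density on a box centered at the origin, with orthogonal edges of any lengths and any orientation. We denote these classes by $\mathcal{W}$ and $\mathcal{V}$, respectively.
\end{definition}

For $d=1$, the tapered windows are the even windows that do not increase away from the center. In general, they include all even log-concave windows and all nonincreasing functions of a norm. They need not have any moments. Our goal is to prove
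\begin{align}
\inf_{v\in\mathcal{V}}\Risk_p(v)\leq C_p\inf_{w\in\mathcal{W}}\Risk_p(w),&&1<p<\infty.\label{eq:goal}
\end{align}

Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on their subscripts. We write $|K|$ for volume and $\sinc x=\sin x/x$. We will use the elementary bound
\begin{align}
|\sinc x|\leq 1-\tfrac17\min(1,x^2).\label{eq:sinc}
\end{align}

\section{Formulation as a Multiplier Problem}

We first separate the bias from the noise. We then remove the signal from the problem by Calder\'on's transference argument \cite{calderon}.

\begin{proposition}\label{prop:split}
Let $1\leq p<\infty$, and let $\gamma_p$ be the $L^p$ norm of a standard normal variable. Then $\Risk_p(w)$ lies between the maximum and the sum of $b_p(w)$ and $\gamma_p\sigma\|w\|_2$.
\begin{proof}
The error is $D+N$, where $D=A_wf(0)-f(0)$ and $N$ is an independent centered normal variable with variance $\sigma^2\|w\|_2^2$. Since $D+N$ and $D-N$ have the same law, both bounds follow from the triangle inequality.
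\end{proof}
\end{proposition}

\begin{proposition}\label{prop:transfer}
Suppose that two windows satisfy $\|v\|_2\leq\beta\|w\|_2$ and
\begin{align*}
\|g-A_vg\|_p\leq\beta\|g-A_wg\|_p
\end{align*}
for all $g\in L^p(\R^d)$. Then $\Risk_p(v)\leq2\beta\,\Risk_p(w)$ for every $f$ and $\sigma$.
\begin{proof}
Take $g=f1_B$ with $B=[-r,r]^d$. By Minkowski's inequality, the $L^p$ norm of $A_wg-1_BA_wf$, over space and probability together, is at most
\begin{align}
(\E|f(0)|^p)^{1/p}\int w(u)\,|(B-u)\triangle B|^{1/p}du.
\end{align}
This is $o(|B|^{1/p})$ as $r\to\infty$, and the same holds for $v$. Hence $b_p(v)\leq\beta b_p(w)$, and Proposition~\ref{prop:split} applies.
\end{proof}
\end{proposition}

\begin{definition}
For a bounded function $m$ on $\R^d$, let $T_m$ be the filter that multiplies the wave $e^{i\langle\xi,\cdot\rangle}$ by $m(\xi)$. Let $\|m\|_{(p)}$ be its operator norm on $L^p(\R^d)$.
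\end{definition}

This is a Banach algebra norm. It is unchanged by invertible linear changes of variable, and $\|m\|_{(p)}\geq\|m\|_{(2)}=\|m\|_\infty$. If $X$ has law $\mu$, then $\hat\mu(\xi)=\E e^{i\langle\xi,X\rangle}$ satisfies $\|\hat\mu\|_{(p)}\leq1$. In particular, $A_w=T_{\hat w}$.

For each $1<p<\infty$, we fix $1<q<\infty$ and $0<\theta\leq1$ with $1/p=\theta/2+(1-\theta)/q$. The Riesz--Thorin theorem gives
\begin{align}
\|m\|_{(p)}\leq\|m\|_\infty^{\theta}\,\|m\|_{(q)}^{1-\theta}.\label{eq:interp}
\end{align}

The next lemma says that the bias of a window controls the bias of any resampling of it.

\begin{lemma}\label{lem:mart}
Let $X$ have an even density $w$, and let $Y$ be any random vector on the same probability space. Put
\begin{align*}
\psi(\xi)=1-\E\left|\E[e^{i\langle\xi,X\rangle}\mid Y]\right|^2.
\end{align*}
Then $\|T_\psi g\|_p\leq C_p\|g-A_wg\|_p$ for all $1<p<\infty$ and $g\in L^p(\R^d)$.
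\begin{proof}
Let $(X_j,Y_j)$, $1\leq j\leq n$, be independent copies of $(X,Y)$, and let $\Sigma=X_1+\dots+X_n$. Let $\mathcal{F}_k$ be generated by the first $k$ terms of $Y_1,X_1,\ldots,Y_n,X_n$. For $\phi\in L^p$ with an integrable Fourier transform, define
\begin{align}
M_k(z)&=\E[\phi(z+\Sigma)\mid\mathcal{F}_k],\\
D(z)&=\sum_{j=1}^n\left(M_{2j}(z)-M_{2j-1}(z)\right).
\end{align}
By Burkholder's inequality \cite{burk}, deleting a fixed set of differences from a martingale multiplies its $L^p$ norm by at most $C_p$. We apply this for each $z$ and integrate, which gives
\begin{align}
\E\int|D(z)|^pdz\leq C_p^p\|\phi\|_p^p.
\end{align}
By Jensen's inequality and translation invariance, $U\phi(z)=\E D(z-\Sigma)$ satisfies $\|U\phi\|_p\leq C_p\|\phi\|_p$.

We compute $U$ by Fourier inversion. For $\phi=e^{i\langle\xi,\cdot\rangle}$ and $e_j=e^{i\langle\xi,X_j\rangle}$, the $j$th term of $D(z)$ is
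\begin{align}
\phi(z)\,e_1\cdots e_{j-1}\left(e_j-\E[e_j\mid Y_j]\right)\hat w(\xi)^{n-j}.
\end{align}
We multiply it by $\bar e_1\cdots\bar e_n$ and take the expectation. Since $\hat w$ is real, the result is $\phi(z)\psi(\xi)\hat w(\xi)^{2(n-j)}$. Thus $U$ has the multiplier $\psi\sum_{j=0}^{n-1}\hat w^{2j}$.

For a Schwartz function $g$, take $\phi=(I+A_w)(g-A_wg)$. We obtain
\begin{align}
\|T_{\psi(1-\hat w^{2n})}g\|_p\leq2C_p\|g-A_wg\|_p.
\end{align}
Since $|\hat w(\xi)|<1$ for $\xi\neq0$, Fatou's lemma gives the claim as $n\to\infty$. It extends to $L^p$ by density, because $1-\psi$ is a characteristic function.
\end{proof}
\end{lemma}

\section{Comparison with a Reference Filter}

We measure every bias against a single high-pass filter $\eta$. Define
\begin{align}
\rho_s(\xi)=\frac{1}{1+s|\xi|^2},&&\eta(\xi)=1-\rho_1(\xi)=\frac{|\xi|^2}{1+|\xi|^2}.
\end{align}
Every positive power of $\rho_s$ is the characteristic function of a mixture of Gaussians. The binomial series then gives $\|(1-\rho_s)^{1/2}\|_{(p)}\leq2$. For integers $0\leq j\leq J$, we have $|\xi|^j\rho_s^J=s^{-j/2}(1-\rho_s)^{j/2}\rho_s^{J-j/2}$. Therefore, for every $p$,
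\begin{align}
\left\||\xi|^j\rho_s^J\right\|_{(p)}\leq2^js^{-j/2}.\label{eq:rho}
\end{align}

\begin{definition}
A random vector $X$ has Poincar\'e constant at most $P$ if $\Var\Phi(X)\leq P\,\E|\nabla\Phi(X)|^2$ for all locally Lipschitz $\Phi$.
\end{definition}

\begin{lemma}\label{lem:upper}
Let $X\sim\mu$ have mean zero and Poincar\'e constant at most $P$. Then, for $1<p<\infty$,
\begin{align*}
\|(1-\hat\mu)/\eta\|_{(p)}\leq C_{p,P}.
\end{align*}
\begin{proof}
The Poincar\'e inequality gives $\Cov X\preceq PI$. It also gives exponential tails \cite{gm}, so $\E|\langle X,u\rangle|^J\leq C_{J,P}$ for all unit vectors $u$. Let
\begin{align}
m_j(\xi)=\E\langle X,\xi/|\xi|\rangle^j.
\end{align}
We first show by induction that
\begin{align}
\|m_j\|_{(r)}\leq C_{j,r,P},&&1<r<\infty.\label{eq:mj}
\end{align}
This is clear for $m_0=1$ and $m_1=0$.

Let $R=(R_1,\ldots,R_d)$ have the multipliers $\xi_k/|\xi|$. Stein's theorem \cite{stein} states that $\||Rg|\|_r\leq C_r\|g\|_r$. By Gaussian randomization, this also holds for $g$ with values in a Hilbert space. Iteration and duality give
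\begin{align}
\||R^{\otimes l}g|\|_r\leq C_r^l\|g\|_r,\quad\Big\|\sum_kR_kV_k\Big\|_r\leq C_r\||V|\|_r,\label{eq:riesz}
\end{align}
where tensors carry the Hilbert--Schmidt norm.

For a Schwartz function $g$ and a point $z$, consider the polynomial $\Phi_z(y)=(\langle y,R\rangle^jg)(z)$. Let $V(z)=\E[X\Phi_z(X)]$, so that $T_{m_{j+1}}g=\sum_kR_kV_k$. Since $\E X=0$, we have
\begin{align}
|V(z)|^2\leq P\Var\Phi_z(X)\leq\sum_{l=1}^jP^{l+1}\left|\E\nabla^l\Phi_z(X)\right|^2.
\end{align}
The last step is the usual repeated application of the Poincar\'e inequality to the entries of $\Phi_z,\nabla\Phi_z,\ldots,\nabla^{j-1}\Phi_z$. Moreover,
\begin{align}
\E\nabla^l\Phi_z(X)=\frac{j!}{(j-l)!}\left(R^{\otimes l}T_{m_{j-l}}g\right)(z).
\end{align}
Together with \eqref{eq:riesz}, this proves \eqref{eq:mj} for $j+1$.

Next, fix an integer $J>2/\theta$. Taylor's formula gives
\begin{align}
1-\hat\mu=-\sum_{j=2}^{J-1}\frac{i^j}{j!}m_j|\xi|^j+\epsilon,&&|\epsilon(\xi)|\leq C_{J,P}|\xi|^J.\label{eq:taylor}
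\end{align}
We multiply $1-\hat\mu$ by
\begin{align}
\frac1\eta=1+(J-1)\int_0^1\rho_s^J\,ds+(J-1)\int_1^\infty\rho_s^J\,ds.
\end{align}
The first two terms contribute at most $2J$ to the norm. In the third, we insert \eqref{eq:taylor}. The term $j=2$ integrates to $m_2\rho_1^{J-1}/2$, which is controlled by \eqref{eq:mj}. The terms $j\geq3$ have norms at most $C_{p,P}s^{-3/2}$ by \eqref{eq:rho} and \eqref{eq:mj}.

It remains to treat $\epsilon\rho_s^J$ for $s\geq1$. Its supremum is at most $C_{p,P}s^{-J/2}$. Solving \eqref{eq:taylor} for $\epsilon$ and using \eqref{eq:rho} and \eqref{eq:mj}, we also get $\|\epsilon\rho_s^J\|_{(q)}\leq C_{p,P}$. By \eqref{eq:interp}, $\|\epsilon\rho_s^J\|_{(p)}\leq C_{p,P}s^{-J\theta/2}$, which is integrable.
\end{proof}
\end{lemma}

The reverse comparison holds when the frequency response stays away from $1$ at high frequencies.

\begin{lemma}\label{lem:lower}
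Let a probability measure $\nu$ satisfy
\begin{align}
&0\leq\hat\nu(\xi)\leq1-c\min(1,|\xi|^2),\label{eq:nu1}\\
&0\leq\hat\nu(\xi)-1+|\xi|^2/2\leq2|\xi|^4,\label{eq:nu2}\\
&\|(1-\hat\nu)/\eta\|_{(r)}\leq C_r,\qquad 1<r<\infty.\label{eq:nu3}
\end{align}
Then $\|\eta/(1-\hat\nu)\|_{(p)}\leq C_p$ for $1<p<\infty$.
\begin{proof}
Let $m=(1-\hat\nu)/\eta$. Since $m=(1-\hat\nu)/|\xi|^2+(1-\hat\nu)$, \eqref{eq:nu2} gives $|1-2m|\leq5|\xi|^2$. Fix an integer $k>1/\theta$. For $s\geq1$, let
\begin{align}
\chi=1-(1-\rho_s)^k,
\end{align}
so that $0\leq\chi\leq k\rho_s$. The function $\chi(1-2m)$ has supremum at most $5k/s$. By \eqref{eq:nu3}, its $(q)$ norm is at most $C_p$, whatever $s$ is. By \eqref{eq:interp}, we can fix $s$, depending only on $p$, such that
\begin{align}
\|\chi(1-2m)\|_{(p)}\leq1/2.\label{eq:half}
\end{align}

For the complementary frequencies, we expand
\begin{align}
\frac{1-\chi}{m}=\eta\sum_{j\geq0}(1-\rho_s)^k\hat\nu^j.
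\end{align}
Each summand has $(q)$ norm at most $2^k$. For $j\geq1$, its supremum is at most $\sup_{u\geq0}(su)^ke^{-cju}\leq C_pj^{-k}$ by \eqref{eq:nu1}. Since $k\theta>1$, \eqref{eq:interp} gives $\|(1-\chi)/m\|_{(p)}\leq C_p$. Finally,
\begin{align}
\frac1m=\left(\frac{1-\chi}{m}+2\chi\right)\frac{1}{1-\chi(1-2m)},
\end{align}
and the last factor has norm at most $2$ by \eqref{eq:half}.
\end{proof}
\end{lemma}

\section{Designing the Rectangle Window}

We now choose $Y$ in Lemma~\ref{lem:mart} so that Lemma~\ref{lem:lower} applies. We use the slicing theorem \cite{kl} in its functional form: there is an absolute constant $L\geq1$ such that every log-concave density $\kappa$ on $\R^d$ satisfies
\begin{align}
\|\kappa\|_\infty\sqrt{\det\Cov\kappa}\leq L^d.\label{eq:slicing}
\end{align}
We set $a=64\pi eL$.

Fix $w\in\mathcal{W}$, and let $(X,\tau)$ be uniform on $\{(x,t):0<t<w(x)\}$. Then $X$ has density $w$. Given $\tau=t$, it is uniform on $K_t$. Since $\tau$ has a density, there are $0<t_1<t_2$ with
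\begin{align}
\Pr(\tau\leq t_1)=1/4,&&\Pr(\tau\leq t_2)=1/2.
\end{align}
Let $\Omega=\{t_1<\tau\leq t_2\}$ and $K=K_{t_2}$. The event $\tau>t_2$ implies $X\in K$. Hence $1/2\leq\int_Kw\leq\|w\|_2|K|^{1/2}$, i.e.,
\begin{align}
|K|\geq\tfrac14\|w\|_2^{-2}.\label{eq:K}
\end{align}
On $\Omega$, we have $K\subset K_\tau\subset K_{t_1}$. These convex sets have positive finite volume, so they are bounded.

For a positive definite matrix $S$, let $G_S$ be a centered Gaussian vector with covariance $S$, independent of $(X,\tau)$.

\begin{lemma}\label{lem:S}
There is a positive definite matrix $S$ such that
\begin{align}
\E\left[\Cov(X\mid\tau,X+G_S)\,\middle|\,\Omega\right]&=S/2,\label{eq:balance}\\
\sqrt{\det S}&\geq a^{-d}\|w\|_2^{-2}.\label{eq:det}
\end{align}
\begin{proof}
Let $h$ denote differential entropy, and let $X_t$ be uniform on $K_t$. All summands below are independent. We write $\E_t$ for the average over the law of $\tau$ given $\Omega$, and minimize
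\begin{align}
F(S)=\E_t\,h(X_t+G_S)-\tfrac14\log\det S.
\end{align}
The densities of the $X_t$ are bounded by a common multiple of the standard Gaussian density. Hence $h(X_t+G_S)\geq\frac12\log\det(I+S)-C_w$. In terms of the eigenvalues $s_k$ of $S$,
\begin{align}
F(S)\geq\sum_{k=1}^d\left(\tfrac12\log(1+s_k)-\tfrac14\log s_k\right)-C_w.
\end{align}
Each term of the sum is positive and diverges as $s_k\to0$ or $s_k\to\infty$. Thus $F$ has a minimizer $S$.

By the matrix de Bruijn identity \cite{pv}, the gradient of $h(X_t+G_S)$ in $S$ is half the covariance $\mathcal{J}_t$ of the score of $X_t+G_S$. This score equals $-S^{-1}\E[G_S\mid X_t+G_S]$, so
\begin{align}
\mathcal{J}_t=S^{-1}-S^{-1}\,\E\Cov(X_t\mid X_t+G_S)\,S^{-1}.
\end{align}
As $0\preceq\mathcal{J}_t\preceq S^{-1}$, we may differentiate under $\E_t$. At the minimizer, $\E_t\mathcal{J}_t=S^{-1}/2$, which is \eqref{eq:balance}.

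For \eqref{eq:det}, let $U$ be uniform on $K$ and $S_0=\Cov U$. Write $\sqrt{\det S_0}=L_K^d|K|$, where $L_K\leq L$ by \eqref{eq:slicing}. We have
\begin{align}
h(X_t+G_{S_0})&\leq h(X_t+U+G_{S_0})\nonumber\\
&\leq h(X_t+U)+h(U+G_{S_0})-h(U)\nonumber\\
&\leq\log|2K_t|+d\log(\sqrt{4\pi e}\,L_K).
\end{align}
The second line is the data processing inequality $I(X_t;X_t+U+G_{S_0})\leq I(X_t;X_t+U)$. The third holds because $X_t+U\in2K_t$, and because $U+G_{S_0}$ has at most the entropy of a Gaussian with covariance $2S_0$.

On the other hand, $h(X_t+G_S)\geq\log|K_t|$. The terms $\E_t\log|K_t|$ therefore cancel in $F(S)\leq F(S_0)$, and we are left with
\begin{align}
\sqrt{\det S}\geq\frac{\sqrt{\det S_0}}{(16\pi eL_K^2)^d}=\frac{|K|}{(16\pi eL_K)^d}.
\end{align}
Now \eqref{eq:K} gives \eqref{eq:det}.
\end{proof}
\end{lemma}

This matrix yields a strong converse inequality that is uniform over all tapered windows and all dimensions.

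\begin{theorem}\label{thm:converse}
Let $w\in\mathcal{W}$, let $S$ be as in Lemma~\ref{lem:S}, and let $\eta_S(\xi)=\eta(S^{1/2}\xi)$. Then, for all $1<p<\infty$ and $g\in L^p(\R^d)$,
\begin{align*}
\|T_{\eta_S}g\|_p\leq C_p\|g-A_wg\|_p.
\end{align*}
\begin{proof}
Replacing $X$ by $S^{-1/2}X$, we may assume $S=I$, and we write $G=G_I$. Let $Y=(\tau,X+G)$ on $\Omega$, and $Y=(\tau,X)$ otherwise. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Let $\nu$ be the law of $Z=X-X'$ given $\Omega$. Then $\hat\nu\geq0$, and the multiplier of Lemma~\ref{lem:mart} is
\begin{align}
\psi=(1-\hat\nu)/4.
\end{align}
It suffices to check the hypotheses of Lemma~\ref{lem:lower}. We work conditionally on $\Omega$.

Given $Y=(t,y)$, the density of $X$ is proportional to $1_{K_t}(x)e^{-|x-y|^2/2}$. By the Brascamp--Lieb inequality \cite{bl}, its Poincar\'e constant is at most $1$. By tensorization, $Z$ has Poincar\'e constant at most $2$ given $Y$, and its conditional mean is zero. Applying Lemma~\ref{lem:upper} and averaging over $Y$, we get \eqref{eq:nu3}.

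Fix a unit vector $u$, and let $\zeta=\langle Z,u\rangle$. From \eqref{eq:balance}, $\E\zeta^2=1$. Since $(X',Y)$ and $(X,Y)$ have the same law, $G'=X+G-X'$ is a standard Gaussian vector. As $Z=G'-G$, Minkowski's inequality gives $\E\zeta^4\leq48$. The variable $\zeta$ is symmetric, so \eqref{eq:nu2} follows from $0\leq\cos x-1+x^2/2\leq x^4/24$.

Given $Y$, the density of $\zeta$ is even and log-concave, by Pr\'ekopa's theorem. Hence $\zeta$ is uniform on $[-\ell,\ell]$ for a random $\ell>0$, with $\E\ell^2=3$ and $\E\ell^4\leq240$. From
\begin{align}
2\leq\E[\ell^21_{\ell\geq1}]\leq\sqrt{240\Pr(\ell\geq1)},
\end{align}
we get $\Pr(\ell\geq1)\geq1/60$. By \eqref{eq:sinc},
\begin{align}
1-\hat\nu(ru)=\E[1-\sinc(r\ell)]\geq\min(1,r^2)/420,
\end{align}
which is \eqref{eq:nu1}.
\end{proof}
\end{theorem}

We can now read off the rectangle from $S$, which gives the main result.

\begin{theorem}\label{thm:main}
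For every $d$ and every tapered window $w$ on $\R^d$, there is a rectangle window $v$, depending only on $w$, such that
\begin{align}
\|v\|_2^2&\leq\|w\|_2^2/8,\label{eq:var}\\
\|g-A_vg\|_p&\leq C_p\|g-A_wg\|_p\label{eq:bias}
\end{align}
for all $1<p<\infty$ and $g\in L^p(\R^d)$. Consequently, for every signal and every noise level,
\begin{align*}
\Risk_p(v)\leq C_p\,\Risk_p(w),
\end{align*}
and \eqref{eq:goal} holds with a constant that depends only on $p$.
\begin{proof}
Take the edges of the rectangle along an orthonormal eigenbasis of $S$, with lengths $8a\sqrt{s_k}$. Its volume is $(8a)^d\sqrt{\det S}$, so \eqref{eq:var} follows from \eqref{eq:det}.

The map $S^{-1/2}$ sends it to a cube of side $8a$, whose Poincar\'e constant is $(8a/\pi)^2$ in every dimension. Lemma~\ref{lem:upper} gives $\|g-A_vg\|_p\leq C_p\|T_{\eta_S}g\|_p$, and Theorem~\ref{thm:converse} then gives \eqref{eq:bias}. The risk bound follows from Proposition~\ref{prop:transfer}.
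\end{proof}
\end{theorem}

\begin{remark}
The symmetry of $w$ was used only in Lemma~\ref{lem:mart}. For $p=2$, it can be dropped, since $0\leq\psi\leq1-|\hat w|^2\leq2|1-\hat w|$ for every $w$.
\end{remark}

\section{Extension to Other Shapes and to Density Estimation}

Theorem~\ref{thm:converse} does not mention rectangles, so it can be used to evaluate any fixed shape.

\begin{definition}
A shape is a window $\kappa$ with mean zero and covariance $I$. For an invertible bandwidth matrix $M$, let $\kappa_M(x)=\kappa(M^{-1}x)/|\det M|$. The price $\pi_p(\kappa)$ is the smallest constant such that
\begin{align*}
\inf_M\Risk_p(\kappa_M)\leq\pi_p(\kappa)\inf_{w\in\mathcal{W}}\Risk_p(w)
\end{align*}
for all signals and noise levels. We also put
\begin{align*}
\Lambda(\kappa)=\|\kappa\|_2^{4/(d+4)}.
\end{align*}
\end{definition}

The number $\Lambda(\kappa)$ is the factor through which the shape enters the classical asymptotic root mean squared error \cite{epan,wand}. It turns out to govern the worst case as well.

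\begin{theorem}\label{thm:shape}
Every shape, in every dimension, satisfies
\begin{align*}
\Lambda(\kappa)/6\leq\pi_2(\kappa)\leq C\Lambda(\kappa).
\end{align*}
If its Poincar\'e constant is at most $P$, then $\pi_p(\kappa)\leq C_{p,P}\Lambda(\kappa)$ for all $1<p<\infty$.
\begin{proof}
Write $\Lambda=\Lambda(\kappa)$. Since $-\log\|\kappa\|_2^2\leq h(\kappa)\leq\frac d2\log(2\pi e)$, we have $\Lambda\geq1/(2\pi e)$. Hence $\lambda=a\sqrt\Lambda\geq1$. Given $w\in\mathcal{W}$, take $M=\lambda S^{1/2}$. From \eqref{eq:det},
\begin{align}
\|\kappa_M\|_2^2=\frac{\Lambda^{(d+4)/2}}{\lambda^d\sqrt{\det S}}\leq\Lambda^2\|w\|_2^2.
\end{align}
The norm $\|(1-\hat\kappa)/\eta\|_{(p)}$ is bounded by Lemma~\ref{lem:upper}. For $p=2$, it is at most $4$ without any further assumption, because $|1-\hat\kappa|\leq\min(2,|\xi|^2/2)$. Moreover,
\begin{align}
\eta(\lambda\xi)/\eta(\xi)=1+(\lambda^2-1)\rho_{\lambda^2}(\xi)
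\end{align}
has $(p)$ norm at most $\lambda^2=a^2\Lambda$. Theorem~\ref{thm:converse} and Proposition~\ref{prop:transfer} give both upper bounds.

For the lower bound, let $u_1,\ldots,u_d$ be the standard basis, and use the periodic signal
\begin{align}
f(z)=\sqrt2\sum_{k=1}^d\cos z_k,\quad b_2(v)^2=\sum_{k=1}^d|1-\hat v(u_k)|^2.\label{eq:cos}
\end{align}
Let $\sigma^2=d\,r^{d+4}$. The cube of side $r$ has squared risk at most $2dr^4$.

By Taylor's formula and the Riemann--Lebesgue lemma, there is $\delta>0$, depending on $\kappa$, with $|1-\hat\kappa(\xi)|\geq\min(\delta,|\xi|^2/4)$. For a given $M$, write $|\det M|=(\beta r)^d$. Either $\Risk_2(\kappa_M)\geq\delta$, or
\begin{align}
\Risk_2(\kappa_M)^2&\geq\frac1{16}\sum_k|M^Tu_k|^4+\frac{\sigma^2\|\kappa\|_2^2}{|\det M|}\nonumber\\
&\geq dr^4\left(\beta^4/16+\Lambda^{(d+4)/2}\beta^{-d}\right),
\end{align}
by Hadamard's inequality and the inequality of means. Considering $\beta^2\geq\Lambda$ and $\beta^2<\Lambda$ separately, we see that this is at least $dr^4\Lambda^2/16$. Taking $r$ small gives $\pi_2(\kappa)^2\geq\Lambda^2/32$.
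\end{proof}
\end{theorem}

\begin{corollary}\label{cor:logconcave}
Every log-concave shape satisfies $\pi_p(\kappa)\leq C_p$ for $1<p<\infty$.
\begin{proof}
By \eqref{eq:slicing}, $\Lambda(\kappa)\leq L^2$, which settles $p=2$. For other $p$, we use Theorem~1.1 of the recent preprint \cite{bkl}, which proves the Kannan--Lov\'asz--Simonovits conjecture. It states that the Poincar\'e constants of all log-concave shapes are bounded by an absolute constant.
\end{proof}
\end{corollary}

\begin{remark}
No other result here depends on \cite{bkl}. The slicing theorem, however, cannot be avoided in Corollary~\ref{cor:logconcave}. For the uniform shape on a convex body $K$, we have $\Lambda=L_K^{2d/(d+4)}$, and the lower bound in Theorem~\ref{thm:shape} is elementary. Thus the statement that all convex shapes smooth equally well, up to an absolute constant, is equivalent to the slicing theorem.
\end{remark}

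The same rectangle works for density estimation at every sample size. Given $n$ independent samples $Z_j$ from a density $f\in L^2(\R^d)$, let $\mathrm{MISE}(w)$ be the mean integrated squared error of $\frac1n\sum_jw(\cdot-Z_j)$.

\begin{corollary}
The windows of Theorem~\ref{thm:main} satisfy $\mathrm{MISE}(v)\leq C\,\mathrm{MISE}(w)$ for all $f$, $n$ and $d$.
\begin{proof}
We normalize $d\xi$ so that Plancherel's identity has constant one. Then
\begin{align}
\mathrm{MISE}(w)=\int\Big(|\hat f|^2|1-\hat w|^2+\frac{1-|\hat f|^2}{n}|\hat w|^2\Big)d\xi.
\end{align}
By \eqref{eq:bias} with $p=2$, we have $|1-\hat v|\leq\beta|1-\hat w|$ for an absolute $\beta\geq1$. Hence
\begin{align}
\mathrm{MISE}(v)\leq\beta^2\mathrm{MISE}(w)+\|v\|_2^2/n.
\end{align}
Where $|\hat v|\leq1/2$, we have $|1-\hat w|\geq1/(2\beta)$, so the integrand above is at least $|\hat w|^2/(4\beta^2n)$. By \eqref{eq:var}, the remaining set has measure at most $4\|v\|_2^2\leq\|w\|_2^2/2$. Since $|\hat w|\leq1$,
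\begin{align}
\mathrm{MISE}(w)\geq\frac{\|w\|_2^2}{8\beta^2n}\geq\frac{\|v\|_2^2}{\beta^2n},
\end{align}
and the claim holds with $C=2\beta^2$.
\end{proof}
\end{corollary}

\section{Discussions and Conclusion}

We close with two limits of Theorem~\ref{thm:main}. Both use a simple estimate. A rectangle window $v$ with covariance $Q$ has $\hat v(\xi)=\prod_k\sinc x_k$, where $\sum_kx_k^2=3\xi^TQ\xi$. From \eqref{eq:sinc},
\begin{align}
1-\hat v(\xi)\geq\tfrac18\min(1,\xi^TQ\xi).\label{eq:rect}
\end{align}

On the line, the tapered windows are the mixtures of rectangles, which is the basis of \cite{gg22}. In high dimension, being a mixture of rectangles is not enough. The nesting of the level sets, which we used in Lemma~\ref{lem:S}, is essential.

\begin{proposition}
For every $d$, there are a signal, a noise level and an average $w$ of $d$ rectangle windows such that $\Risk_2(v)\geq\sqrt d\,\Risk_2(w)/100$ for all $v\in\mathcal{V}$.
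\begin{proof}
Use the signal in \eqref{eq:cos} with $\sigma=1$. Let the $k$th rectangle have side $\varepsilon^{-d}$ along $u_k$ and side $\varepsilon$ along the other axes. As $\varepsilon\to0$, we have $\|w\|_2\to0$ and $1-\hat w(u_k)\to1/d$. Thus $\Risk_2(w)\to d^{-1/2}$.

Let $v\in\mathcal{V}$ have covariance $Q$. If some $Q_{kk}\geq1/12$, then $b_2(v)\geq1/96$ by \eqref{eq:rect}. Otherwise, its volume $\sqrt{\det(12Q)}$ is at most $1$, so $\Risk_2(v)\geq\|v\|_2\geq1$.
\end{proof}
\end{proposition}

The range of losses is also sharp. The reason is a simple case of Ornstein's phenomenon \cite{ornstein}: in $L^1$, an elliptic second-order operator does not control the other second derivatives. A tapered window can act as two different operators at two scales, whereas a rectangle has only one covariance.

\begin{theorem}
Let $d=2$. For every $\Gamma\geq1$, there are a signal, a noise level and a tapered window $w$ with $\Risk_1(w)\leq2$, such that $\Risk_1(v)\geq c\,\Gamma^{1/3}$ for all $v\in\mathcal{V}$.
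\begin{proof}
For a symmetric matrix $Q$ with operator norm $|Q|$, write $Q(\partial)=\sum_{j,l}Q_{jl}\partial_j\partial_l$ and $Q(k)=k^TQk$. Let $Q_1=I$ and $Q_2=\mathrm{diag}(5,2)$. We use normalized measure on the torus $(\R/2\pi\mathbb{Z})^2$. For $N\geq2$, let $F_N$ be the Fej\'er kernel with coefficients $(1-|k_1|/N)_+(1-|k_2|/N)_+$. For $j=1,2$, let $g_j$ be the trigonometric polynomial of mean zero with
\begin{align}
Q_j(\partial)g_j=F_N-1,&&\text{so that }\|Q_j(\partial)g_j\|_1\leq2.
\end{align}
We claim that, for some $N$ and all symmetric $Q$,
\begin{align}
\max_{j=1,2}\|Q(\partial)g_j\|_1\geq\Gamma|Q|.\label{eq:ornstein}
\end{align}
Otherwise, weak compactness as $N\to\infty$ gives a matrix $Q$ with $|Q|=1$ and two finite measures with Fourier coefficients $Q(k)/Q_j(k)$ for $k\neq0$. By dominated convergence, the average of the coefficients of a measure over a lattice square of side $n$ tends to its mass at the origin, wherever the square is placed. Placing it at $n^2k$ shows that $Q(k)/Q_j(k)$ does not depend on $k$. Then $Q$ is a multiple of both $Q_1$ and $Q_2$, which is impossible.

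Fix such an $N$. Let $\sigma=1$ and $f=f_1+f_2$, where
\begin{align}
f_j(z)=\lambda_j^{-2}g_j(\lambda_jz+\omega_j),&&0<\lambda_2\leq\lambda_1,
\end{align}
and $\omega_1,\omega_2$ are independent uniform shifts. The errors on $f_1$ and $f_2$ are independent and centered. Hence the bias on $f$ lies between the maximum and the sum of the two separate biases. For an even window $v$ with covariance $Q$, supported in a ball of radius $r$, Taylor's formula gives
\begin{align}
A_vf_j(0)-f_j(0)=\tfrac12Q(\partial)g_j(\omega_j)+O_N(\lambda_j^2r^4).\label{eq:expand}
\end{align}

Let $w$ be the mixture of the uniform densities on $[-1,1]^2$ and $\varepsilon^{-1/2}([-2,2]\times[-1,1])$, with weights $1-\varepsilon$ and $\varepsilon$. The two rectangles are nested, so $w$ is tapered. Its covariance is $(Q_2-\varepsilon I)/3$. Applying \eqref{eq:expand} to the small square, we bound its bias on $f_1$ by
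\begin{align}
\tfrac13+O_N(\lambda_1^2+\varepsilon\lambda_1^{-2}).
\end{align}
Applying \eqref{eq:expand} to $w$ itself, we bound its bias on $f_2$ by
\begin{align}
\tfrac13+O_N(\varepsilon+\lambda_2^2\varepsilon^{-2}).
\end{align}
We choose $\lambda_1$ small in terms of $N$ and $\Gamma$, then $\varepsilon$, and then $\lambda_2$, so that $b_1(w)\leq1$. Since $\|w\|_2\leq1/2$, we get $\Risk_1(w)\leq2$.

Now let $v\in\mathcal{V}$ have covariance $Q$. Its area is at most $12|Q|$, and its radius satisfies $r^2\leq6|Q|$. If $|Q|\leq\Gamma$, then \eqref{eq:ornstein} and \eqref{eq:expand} give $b_1(v)\geq\Gamma|Q|/4$, provided that $\lambda_1$ was chosen small in terms of $N$. By Proposition~\ref{prop:split},
\begin{align}
\Risk_1(v)\geq c\max(\Gamma|Q|,|Q|^{-1/2})\geq c\,\Gamma^{1/3}.
\end{align}
If $|Q|>\Gamma$, then some $Q_{ll}\geq\Gamma/2$. The Fourier coefficient of $g_1$ at $u_l$ has modulus at least $1/2$, and the $L^1$ norm dominates every coefficient. With $\lambda_1^2\Gamma\leq1$, \eqref{eq:rect} gives
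\begin{align}
b_1(v)\geq\tfrac12\lambda_1^{-2}\left(1-\hat v(\lambda_1u_l)\right)\geq\Gamma/32,
\end{align}
which finishes the proof.
\end{proof}
\end{theorem}

Our constants are large, and we have not tried to optimize them. The comparisons are between risks at the same noise level, and they do not imply that the sample sizes needed for a given risk are comparable in high dimension. They concern the best window of each class on a continuous domain. We have not treated lattice windows or the selection of the rectangle from data.

To summarize, the optimality of rectangles carries over from the in-sample residual to the estimation error, at the cost of a constant that is independent of the signal, the noise level, the competing window and the dimension. This holds for every $L^p$ loss with $1<p<\infty$, and any log-concave shape can take the place of the rectangle. For the absolute loss in the plane, no such constant exists.

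\end{document}
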